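\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}

\title{A Short Proof of the Transferability Bound\\ for Wide ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network fine-tuned on a task that resembles its pretraining task hardly moves. \citet{liu} made this precise for wide two-layer ReLU networks by bounding the displacement with a kernel norm of the mismatch between the tasks. This paper gives a short, self-contained proof of their bound. We show that 1) near initialization, the change in the outputs and the distance moved both depend, up to a small error, only on the sum of the residuals used in the gradient steps; 2) this one fact yields convergence, the predictions of the pretrained model on the target data, and the displacement bound; 3) the same argument gives a matching lower bound at convergence and an error linear in the initialization scale. Markov's inequality is the only tail bound needed. We also derive the companion result on the Lipschitzness of the loss, with a correction to one error term.
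\end{abstract}

\section{Introduction}

Fine-tuning is the usual way to train a large network on a small dataset. One explanation of its success is that the weights remain near their pretrained values, which limits the complexity of the learned function. \citet{liu} proved such a statement for two-layer ReLU networks. In the notation of Section~\ref{setup}, their main result (Theorem~2 there) says the following. If $m\ge\poly$ and $\kappa=O(\lambda_P^2\lambda_Q^2\delta/(n_P^2n_Q^{1/2}))$, then with probability at least $1-\delta$,
\begin{equation}\label{source}
\|W(Q)-W(P)\|_F\le\sqrt{(y_Q-y_{P\to Q})^\top H_Q^{-1}(y_Q-y_{P\to Q})}
+O\Big(\frac{n_Pn_Q^{1/2}\kappa^{1/2}}{\lambda_P\lambda_Q\delta^{1/2}}\Big)+\frac{\poly}{m^{1/4}}.
\end{equation}
Here and below, $\poly$ denotes a polynomial in $n_P,n_Q,\delta^{-1},\lambda_P^{-1},\lambda_Q^{-1},\kappa^{-1}$.

The original proof is long. It imports a convergence analysis and a trajectory estimate for pretraining, proves a second convergence theorem for fine-tuning, and controls the drift of the Jacobian and of several Gram matrices. It then expands the weights of each phase into a matrix geometric series and two error sums.

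The present proof never approximates the weight vector. The displacement is a sum of steps $\sum_tZ_tc_t$, where $Z_t$ is the transposed Jacobian and $c_t$ is the residual times the learning rate. Its squared length is $\sum_{t,t'}c_t^\top Z_t^\top Z_{t'}c_{t'}$. The change in the outputs is $\sum_t\bar Z^\top Z_tc_t$, where $\bar Z$ is the matrix of secant slopes between the two ends of the run. A single estimate shows that all the products $Z_t^\top Z_{t'}$ and $\bar Z^\top Z_t$ are close to the limiting kernel matrix $H$. The two sums therefore collapse to $\alpha^\top H\alpha$ and $H\alpha$, with $\alpha=\sum_tc_t$.

This rule does not depend on the task being trained or on the number of steps. Applied to one step, it gives convergence. Applied to all of pretraining, it produces $y_{P\to Q}$. Applied to all of fine-tuning, it gives (\ref{source}). The proof uses no outside result about neural networks, and all of its constants are explicit.

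\section{Related Work}

The closest earlier proofs follow one route. \citet{du} established linear convergence of gradient descent for wide two-layer ReLU networks. \citet{arora} combined that theorem with an expansion of the weight trajectory to bound the distance from random initialization by about $\sqrt{y^\top H^{-1}y}$. \citet{liu} carried both arguments over to a pretrained starting point, and \citet{shachaf} relied on the same two analyses for their fine-tuning risk bound. Our proof needs no separate convergence theorem, no bound on $\|Z_t-Z_0\|$, and no expansion of the weights.

Other works pass through a linearized model. \citet{oymak19} obtained guarantees from arbitrary initializations, for smooth activations, by coupling gradient descent with its linearization. \citet{bennani} took the linear approximation as their starting point and described sequential training as recursive kernel regression. \citet{afzal} related regularized fine-tuning of language models to kernel regression. We treat the finite ReLU network directly, without a second trajectory in weight space.

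Several of our ingredients are borrowed. Counting the neurons whose activation can flip, and confining the weights by induction on the residual, are due to \citet{du}. \citet{oymak20} used the Jacobian averaged along a segment, multiplied by the current Jacobian, to analyze a single step. \citet{arora} and \citet{su} compared the residual with the powers of $I-\eta H$. Recording an iterate by its summed coefficients is standard in kernel methods, and \citet{domingos} used a related description for networks. What we add is to bound the product for \emph{every} pair of Jacobians and secants at once, which lets a whole run be handled like a single step.

\section{Theoretical Analysis}\label{theory}

We number the two theorems as in \citet{liu}. Theorem~\ref{gen} is the main result, and its proof does not use Theorem~\ref{lip}.

\subsection{Setup}\label{setup}

The network is $f_W(x)=m^{-1/2}\sum_{r=1}^ma_r\sigma(w_r^\top x)$, where $\sigma(z)=\max\{z,0\}$ and $W=(w_1,\dots,w_m)\in\R^{d\times m}$. The initial weights $w_r(0)\sim\mathcal N(0,\kappa^2I)$ and the uniform signs $a_r$ are all independent, and only $W$ is trained. The pretraining task $P$ has $n_P$ examples and the target task $Q$ has $n_Q$. Inputs have unit norm, and the label vectors $y_P,y_Q$ have entries in $[-1,1]$. We list all $N=n_P+n_Q$ inputs together as $x_1,\dots,x_N$ and write $u(W)\in\R^N$ for the outputs on them. A subscript $T\in\{P,Q\}$ on a vector selects the coordinates of task $T$. Unmarked norms are Euclidean or spectral.

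The kernel matrix of the pooled inputs is
\[
H_{ij}=\E_{w\sim\mathcal N(0,I)}\big[x_i^\top x_j\,\ind\{w^\top x_i\ge0,\ w^\top x_j\ge0\}\big],\qquad
H=\begin{pmatrix}H_P&H_{PQ}\\H_{PQ}^\top&H_Q\end{pmatrix}.
\]
It is an average of Gram matrices, hence positive semidefinite, and its diagonal entries are $1/2$. We assume $\lambda_T=\lambda_{\min}(H_T)>0$ for both tasks; necessarily $\lambda_T\le1/2$. The full matrix $H$ may be singular. Put
\[
\|z\|_T=\sqrt{z^\top H_T^{-1}z}\le\frac{\|z\|}{\sqrt{\lambda_T}},\qquad
M=H_{PQ}^\top H_P^{-1},\qquad y_{P\to Q}=My_P,\qquad \Delta=y_Q-y_{P\to Q}.
\]

Training on $T$ means gradient descent on $L_T(W)=\frac12\|y_T-u_T(W)\|^2$, with the convention $\sigma'(0)=1$ and a learning rate $0<\eta_T\le1/\|H_T\|$. This allows every $\eta_T\le2/n_T$, and so covers the rates of order $\lambda_T/n_T^2$ used by \citet{liu}. Pretraining takes $K$ steps on $P$ from $W(0)$ and ends at $W(P)$. Fine-tuning takes $k$ steps on $Q$ from $W(P)$ and ends at $W(Q)$. Either number may be $\infty$, meaning the limit of the iterates, whose existence we prove.

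Fix $\delta\in(0,1)$ and define
\begin{gather*}
\beta=\kappa\sqrt{2/\delta},\qquad
S=\frac{8(1+\beta)N^{3/2}}{\lambda_P\lambda_Q},\qquad
\eps=\frac{5N^{3/2}S}{\kappa\sqrt{\delta m}},\\
\gamma=\beta+\eps S+(1+\beta)(1-\eta_P\lambda_P/2)^K.
\end{gather*}
Here $\beta$ measures the initial outputs, $S$ is a budget for the total size of all steps, and $\eps$ is the accuracy of the kernel approximation. The last term of $\gamma$ accounts for unfinished pretraining. Our only condition on the width is
\begin{equation}\label{width}
\eps\le\tfrac12\min\{\lambda_P,\lambda_Q\}.
\end{equation}

\paragraph{The regime of \citet{liu}.} Their conditions on $\kappa$ imply $\kappa=O(\delta)$, so $\beta=O(1)$. Then (\ref{width}) holds once $m\ge CN^6/(\kappa^2\delta\lambda_P^4\lambda_Q^4)$ for a constant $C$. Their statements leave $K$ implicit, but their proofs treat pretraining as converged, replacing $\eta_P\sum_{t<K}(I-\eta_PH_P)^t$ by $H_P^{-1}$. Some such condition is needed: with identical tasks and $K=0$, we have $\Delta=0$ although nothing has been learned. Our theorems hold for all $K$. For every $K\ge(\log m)/(\eta_P\lambda_P)$, including $K=\infty$, this regime gives
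\begin{equation}\label{gamma}
\gamma\le\kappa\sqrt{2/\delta}+\poly/\sqrt m .
\end{equation}

\subsection{Lipschitzness after Pretraining}

Let $X^1$ be the matrix of hidden activations on the target inputs.

\begin{theorem}[\textbf{The gradient at the pretrained weights}]\label{lip}
Assume (\ref{width}). With probability at least $1-\delta$, for all $K$,
\[
\Big\|\frac{\partial L_Q(W(P))}{\partial X^1}\Big\|_F^2
=\Big\|\frac{\partial L_Q(W(0))}{\partial X^1}\Big\|_F^2-\|y_Q\|^2+\|\Delta\|^2+\mathcal E,
\qquad|\mathcal E|\le\frac{5n_Pn_Q}{\lambda_P}\,\gamma(2+\gamma).
\]
\end{theorem}

Under (\ref{gamma}) the error is $O(n_Pn_Q\kappa/(\lambda_P\sqrt\delta))+\poly/\sqrt m$, and the second part is below $m^{-1/4}$ at polynomial width. In place of the first part, \citet{liu} state $O(n_P^2n_Q^{1/2}\kappa/(\lambda_P^2\delta))$. Our bound implies theirs whenever $n_Q\le n_P^2$, which includes the usual case of a target set smaller than the pretraining set. For unrestricted $n_Q$ their factor $n_Q^{1/2}$ is too small, as Appendix~\ref{example} shows. A term linear in $n_Q$ also appears in their own proof.

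\subsection{Generalization after Fine-tuning}

\begin{theorem}[\textbf{The distance moved in fine-tuning}]\label{gen}
Assume (\ref{width}). With probability at least $1-\delta$, for all $K$ and $k$,
\[
\|W(Q)-W(P)\|_F\le\sqrt{\Delta^\top H_Q^{-1}\Delta}+E,\qquad
E=\gamma\Big(\sqrt{\frac{n_P}{\lambda_P}}+\sqrt{\frac{n_Q}{\lambda_Q}}\Big)+3S\sqrt\eps .
\]
Moreover, $\|y_Q-u_Q(W(Q))\|\le(1-\eta_Q\lambda_Q/2)^k\|y_Q-u_Q(W(P))\|$, and for $k=\infty$ the distance is at least $\sqrt{\Delta^\top H_Q^{-1}\Delta}-E$.
\end{theorem}

This contains (\ref{source}) for all $n_P$ and $n_Q$. Indeed, in the regime above, $S\sqrt\eps\le\poly/m^{1/4}$ and (\ref{gamma}) give
\[
E\le\kappa\sqrt{\frac2\delta}\Big(\sqrt{\frac{n_P}{\lambda_P}}+\sqrt{\frac{n_Q}{\lambda_Q}}\Big)+\frac{\poly}{m^{1/4}}.
\]
Each root in the parentheses is at most $n_Pn_Q^{1/2}/(\lambda_P\lambda_Q)$, and $\kappa=O(\kappa^{1/2})$. The lower bound shows that the task mismatch determines the final displacement up to $E$.

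\section{Conclusion: One Estimate for Both Phases}

Why does the mismatch $y_Q-y_{P\to Q}$ control fine-tuning? Near initialization, steps whose coefficients sum to $\alpha$ change the outputs by about $H\alpha$ and move the weights by about $\sqrt{\alpha^\top H\alpha}$. Fitting $P$ forces $\alpha\approx H_P^{-1}y_P$, which leaves the residual $\Delta$ on $Q$. Fitting $Q$ then forces $\alpha\approx H_Q^{-1}\Delta$, which moves the weights by about $\sqrt{\Delta^\top H_Q^{-1}\Delta}$. The appendix follows exactly these steps.

\appendix
\section{Proofs of the Theorems in Section~\ref{theory}}

We describe 1) an arbitrary sequence of steps, 2) gradient descent on one task, and 3) the state of the network after pretraining. Both theorems then follow in a few lines.

Identify $W$ with the vector in $\R^{md}$ that stacks its columns. For an array of slopes $g\in[0,1]^{m\times N}$, let $Z[g]\in\R^{md\times N}$ have $(r,i)$ block $a_rg_{ri}x_i/\sqrt m$. Write $Z(W)$ for the choice $g_{ri}=\ind\{w_r^\top x_i\ge0\}$. A \emph{step with coefficient} $c\in\R^N$ is the map $W\mapsto W+Z(W)c$. Gradient descent on $T$ uses $c=\eta_T(y_T-u_T(W))$, where vectors on one task are padded with zeros as needed. Let
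\[
\B(s)=\big\{W:\ \|w_r-w_r(0)\|\le s\sqrt{N/m}\ \text{ for all }r\big\}.
\]
A step moves each $w_r$ by at most $\sum_i|c_i|/\sqrt m\le\|c\|\sqrt{N/m}$, so it maps $\B(s)$ into $\B(s+\|c\|)$. Finally, let $b=u(W(0))$.

\begin{lemma}[Summing the steps]\label{sum}
With probability at least $1-\delta$, we have $\|b_T\|\le\beta\sqrt{n_T}$ for both tasks, and the following holds. Whenever $V_0,\dots,V_k\in\B(S)$ and $V_{t+1}=V_t+Z(V_t)c_t$ for $t<k$,
\begin{align}
\|u(V_k)-u(V_0)-H\alpha\|&\le\eps\ell,\label{out}\\
\big|\,\|V_k-V_0\|_F^2-\alpha^\top H\alpha\,\big|&\le\eps\ell^2,\label{dist}
\end{align}
where $\alpha=\sum_{t<k}c_t$ and $\ell=\sum_{t<k}\|c_t\|$.
\end{lemma}

\begin{proof}
The independent signs give $\E b_i^2=\kappa^2/2$. So $\|b_P\|^2/n_P+\|b_Q\|^2/n_Q$ has mean $\kappa^2$, and it exceeds $\beta^2$ with probability at most $\delta/2$.

Let $R=S\sqrt{N/m}$ and $g^0_{ri}=\ind\{w_r(0)^\top x_i\ge0\}$. Call $Z[g]$ \emph{admissible} if $g_{ri}=g^0_{ri}$ whenever $|w_r(0)^\top x_i|>R$. Let $p_i$ be the fraction of neurons with $|w_r(0)^\top x_i|\le R$. The $(i,j)$ entry of $Z[g]^\top Z[g']$ is $\frac1mx_i^\top x_j\sum_rg_{ri}g'_{rj}$. If both matrices are admissible, this entry differs from $H_{ij}$ by at most
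\[
D_{ij}=\Big|\frac{x_i^\top x_j}{m}\sum_rg^0_{ri}g^0_{rj}-H_{ij}\Big|+p_i+p_j .
\]
The expression inside the absolute value has mean zero. Also $\E p_i\le R/\kappa$, because $w_r(0)^\top x_i\sim\mathcal N(0,\kappa^2)$. An average of $m$ independent indicators has standard deviation at most $1/(2\sqrt m)$. Hence, using $S\ge\kappa$,
\[
(\E D_{ij}^2)^{1/2}\le\frac{2R}\kappa+\frac3{2\sqrt m}\le\frac{7R}{2\kappa}.
\]
Since $\eps=5NR/(\kappa\sqrt\delta)$, Markov's inequality for $\|D\|_F^2$ gives $\|D\|_F\le\eps$ except with probability $\delta/2$. In that case,
\begin{equation}\label{pair}
\|Z^\top Z'-H\|\le\eps\qquad\text{for all admissible }Z,Z'.
\end{equation}

Within $\B(S)$, each $w_r^\top x_i$ is within $R$ of its initial value, so it keeps its sign if $|w_r(0)^\top x_i|>R$. Thus every $Z_t=Z(V_t)$ is admissible. Next, $\sigma(z')-\sigma(z)=g\,(z'-z)$ for some $g\in[0,1]$, and we may take $g=\ind\{z\ge0\}$ when $z$ and $z'$ have the same sign. Applying this to each neuron and input gives an admissible $\bar Z$ with $u(V_k)-u(V_0)=\bar Z^\top(V_k-V_0)$. As $V_k-V_0=\sum_tZ_tc_t$,
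\[
u(V_k)-u(V_0)=\sum_t\bar Z^\top Z_tc_t,\qquad
\|V_k-V_0\|_F^2=\sum_{t,t'}c_t^\top Z_t^\top Z_{t'}c_{t'}.
\]
Now apply (\ref{pair}) to each term.
\end{proof}

From here on we work on the event of Lemma~\ref{sum} and assume (\ref{width}). The rest of the proof is deterministic.

\begin{lemma}[Training on one task]\label{phase}
Let $V_0,V_1,\dots$ be the iterates of gradient descent on $T$. Put $v_k=y_T-u_T(V_k)$ and $A_T=I-\eta_TH_T$. Suppose that $V_0\in\B(s)$ with $s+2\|v_0\|/\lambda_T\le S$. Then the coefficients $c_t=\eta_Tv_t$ satisfy $\sum_t\|c_t\|\le2\|v_0\|/\lambda_T$, the iterates converge, and for all $k\le\infty$,
\begin{gather}
\|v_k\|\le(1-\eta_T\lambda_T/2)^k\|v_0\|,\label{decay}\\
\big|\,\|V_k-V_0\|_F-\|(I-A_T^k)v_0\|_T\,\big|\le3S\sqrt\eps.\label{move}
\end{gather}
\end{lemma}

\begin{proof}
Note that $0\preceq A_T\preceq(1-\eta_T\lambda_T)I$. Suppose (\ref{decay}) holds up to time $k$. Summing the geometric series gives $\sum_{t\le k}\|c_t\|\le2\|v_0\|/\lambda_T$, so $V_0,\dots,V_{k+1}\in\B(S)$. Applying (\ref{out}) to the single step from $V_k$ gives
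\begin{equation}\label{one}
\|v_{k+1}-A_Tv_k\|\le\eps\|c_k\|\le\tfrac12\eta_T\lambda_T\|v_k\|.
\end{equation}
This proves (\ref{decay}) at time $k+1$, and so for all times. The steps are therefore summable, and the iterates converge.

Since $\|A_T\|\le1$, the errors in (\ref{one}) at most add up, and $\|v_k-A_T^kv_0\|\le\eps S$. Applying (\ref{out}) to the whole run gives $\|v_0-v_k-H_T\alpha\|\le\eps S$. Hence
\[
\|H_T\alpha-(I-A_T^k)v_0\|_T\le2\eps S/\sqrt{\lambda_T}\le2S\sqrt\eps .
\]
By (\ref{dist}) and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, the distance $\|V_k-V_0\|_F$ is within $S\sqrt\eps$ of $\sqrt{\alpha^\top H_T\alpha}=\|H_T\alpha\|_T$. This proves (\ref{move}). The case $k=\infty$ follows by taking limits.
\end{proof}

\begin{lemma}[The pretrained network]\label{pre}
Lemma~\ref{phase} applies to fine-tuning from $W(P)$, and
\begin{equation}\label{resid}
y_Q-u_Q(W(P))=\Delta-\xi_Q+M\xi_P\qquad\text{with }\ \|\xi_T\|\le\gamma\sqrt{n_T}.
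\end{equation}
Moreover, $\|Mz\|_Q\le\|z\|_P$ for every $z$.
\end{lemma}

\begin{proof}
Put $Y=(1+\beta)\sqrt N$ and $s=2Y/\lambda_P$, so that $\|y_T-b_T\|\le Y$ and $s\le S=8NY/(\lambda_P\lambda_Q)$. Lemma~\ref{phase} applies to pretraining from $W(0)\in\B(0)$. The norms of its coefficients sum to at most $s$, so $W(P)\in\B(s)$. By (\ref{out}), with a limit if $K=\infty$,
\begin{equation}\label{after}
u(W(P))=b+H\alpha+e,\qquad\alpha\text{ supported on }P,\quad\|\alpha\|\le s,\quad\|e\|\le\eps s.
\end{equation}
Since $\|H\|+\eps\le N$, the target residual has norm at most $Y+Ns\le3NY/\lambda_P$. As $s+6NY/(\lambda_P\lambda_Q)\le S$, Lemma~\ref{phase} applies to fine-tuning.

Let $v=y_P-u_P(W(P))$, and set $\xi_P=b_P+e_P+v$ and $\xi_Q=b_Q+e_Q$. By (\ref{decay}), $\|v\|\le(1-\eta_P\lambda_P/2)^K(1+\beta)\sqrt{n_P}$, so $\|\xi_T\|\le\gamma\sqrt{n_T}$. The two blocks of (\ref{after}) read
\[
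H_P\alpha=y_P-\xi_P,\qquad u_Q(W(P))=\xi_Q+H_{PQ}^\top\alpha .
\]
Eliminating $\alpha$ gives (\ref{resid}).

Finally, let $p=H_P^{-1}z$ and $q=H_Q^{-1}Mz$. The Cauchy--Schwarz inequality for the semidefinite form $H$ gives
\[
\|Mz\|_Q^2=p^\top H_{PQ}\,q\le\sqrt{p^\top H_Pp}\,\sqrt{q^\top H_Qq}=\|z\|_P\,\|Mz\|_Q.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{lip}}

We have $\partial L_Q/\partial X^1=m^{-1/2}a(u_Q-y_Q)^\top$, whose Frobenius norm is $\|y_Q-u_Q\|$. So by (\ref{resid}),
\begin{equation}\label{err}
\mathcal E=\big(\|\Delta-\xi_Q+M\xi_P\|^2-\|\Delta\|^2\big)-\big(\|y_Q-b_Q\|^2-\|y_Q\|^2\big).
\end{equation}
Let $G=\sqrt{n_Pn_Q/\lambda_P}$. Lemma~\ref{pre} gives $\|Mz\|\le\|H_Q\|^{1/2}\|Mz\|_Q\le\sqrt{n_Q/\lambda_P}\,\|z\|$. Hence $y_Q$ and $My_P$ have norm at most $G$, while $b_Q$, $\xi_Q$ and $M\xi_P$ have norm at most $G\gamma$. Since $\big|\|p+q\|^2-\|p\|^2\big|\le\|q\|(2\|p\|+\|q\|)$, the two brackets in (\ref{err}) are at most $4G^2\gamma(2+\gamma)$ and $G^2\gamma(2+\gamma)$ in absolute value. \qed

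\subsection{Proof of Theorem~\ref{gen}}

By Lemma~\ref{pre}, we may apply Lemma~\ref{phase} to fine-tuning, and the initial residual $v_0$ satisfies
\[
\|v_0-\Delta\|_Q\le\|\xi_P\|_P+\|\xi_Q\|_Q\le\gamma\big(\sqrt{n_P/\lambda_P}+\sqrt{n_Q/\lambda_Q}\big).
\]
The matrix $I-A_Q^k$ is a function of $H_Q$ with eigenvalues in $[0,1]$. Therefore $\|(I-A_Q^k)v_0\|_Q\le\|v_0\|_Q$, with equality for $k=\infty$. Both distance bounds now follow from (\ref{move}) and the triangle inequality, and the convergence rate is (\ref{decay}). \qed

\subsection{The factor $n_Q$ in Theorem~\ref{lip} is necessary}\label{example}

This example is not used in either proof. Take $d=3$, $n_P=1$, $y_P=0$ and $y_Q=\mathbf 1$. Let the target inputs be distinct unit vectors at angle $\pi/3$ from the pretraining input. The kernel matrix of pairwise non-parallel inputs is positive definite \citep[Theorem~3.1]{du}, so $\lambda_Q>0$. We have $H_P=1/2$, and every entry of $H_{PQ}$ is $1/6$. Thus $M=\mathbf 1/3$ and $\Delta=\mathbf 1$.

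Fix $\delta=1/10$, $K=\infty$, and any $\kappa>0$ with $\beta\le1/2$. Let $m\to\infty$. On the event of Lemma~\ref{sum} we have $\xi_T=b_T+o(1)$, so (\ref{err}) becomes
\[
\mathcal E=\tfrac23\,b_P\,\mathbf 1^\top(\mathbf 1-b_Q)+\tfrac19\,n_Qb_P^2+o(1),
\qquad\text{where }\ \mathbf 1^\top(\mathbf 1-b_Q)\ge n_Q/2 .
\]
By the central limit theorem, $b_P$ tends in law to $\mathcal N(0,\kappa^2/2)$. So for large $m$, the event $b_P\ge\kappa/10$ has probability above $0.4$. With probability above $0.3>\delta$, we then have $\mathcal E\ge\kappa n_Q/30-o(1)$. Since $n_Q$ is arbitrary, this rules out an error of the form $O(\kappa n_Q^{1/2})+\poly/m^{1/4}$.

\end{document}
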